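# Regret of Sub-network Laplace Thompson Sampling: Optimal Rates and Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-network Laplace approximations keep only $k$ of the $p$ parameters of a network random. Raha, Khare and Patra recently showed that they always understate the predictive variance. We determine what this bias costs in Thompson sampling, for the best possible selection rule and up to logarithmic factors. In the linearized model with $T$ rounds, $K$ arms, effective dimension $d\ll k$ and $\rho=k/p$, the minimax Bayesian regret is

$$
d^{\rho}(KT)^{1-\rho}\quad\text{for }\rho\le\tfrac12,\qquad K^{\frac{1-\rho}{2\rho}}\sqrt{dT}\quad\text{for }\rho\ge\tfrac12,
$$

capped at $T$. Thus $\sqrt T$ regret requires half of the network, even when $d$ is polylogarithmic. Optimally inflating the variance gives $\sqrt{dTp/k}$, and no less. A randomized version of Greedy-Laplace attains these rates, whereas Gradient-Laplace, Greedy-Laplace and the usual heuristics can have linear regret even at $k=p-1$. Finally, we show that the obstruction is the prior which the sub-network inherits. Once its precision is multiplied by $k/p$, a suitable set of $\tilde O(d)$ parameters achieves regret $\tilde O(\sqrt{dT})$.

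## 1 Introduction

Exploration is one of the main reasons to attach uncertainty to a neural network. Neural Thompson sampling (Zhang et al., 2021) draws a reward for each arm from a Gaussian with the linearized Laplace variance, and plays the arm with the largest draw. As in the linear theory (Agrawal and Goyal, 2013; Russo and Van Roy, 2014), its $\sqrt T$ guarantee uses the full $p\times p$ precision matrix, which is too large for most networks.

Sub-network Laplace approximations replace this matrix by a $k\times k$ principal submatrix. The retained parameters may be the last layer (Riquelme et al., 2018) or those with the smallest diagonal precision (Daxberger et al., 2021). Raha, Khare and Patra (2026) proved that every such choice underestimates their idealized predictive variance, $IPV$. They proposed two rules to reduce the loss, *Gradient-Laplace* and *Greedy-Laplace*, and reported improved regret on the Wheel Bandit. Their theory concerns variance only. It leaves open how large a sub-network must be in order to explore, and how it should be chosen for that purpose.

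Too little variance is known to be harmful in multi-armed bandits. Confidence bounds that are too narrow lead to polynomial regret (Audibert et al., 2009; Fan and Glynn, 2021), and approximate posteriors can lead to linear regret (Phan et al., 2019). Those results take the approximation as given, whereas a sub-network may be chosen anew in each round from all the data. Xu et al. (2022) analyze one last-layer confidence-bound method under different assumptions. Calandriello et al. (2019) preserve regret while subsampling data points rather than parameters. We know of no earlier result that determines the regret as a function of the sub-network size.

We give such a result, with matching upper and lower bounds in $T$, $K$, $d$, $k/p$ and the variance inflation factor (Theorem 2). The lower bound holds for **every** selection rule, including randomized rules that inspect the current arms. The upper bound is attained by running a few Schur complement steps of Greedy-Laplace and spending the remaining budget at random. On average, this rule keeps almost a $k/p$ fraction of the variance at every input (Theorem 1). The existing rules, and exact maximization of $IPV$, can all fail completely (Theorem 3). We also prove that rescaling the prior, a heuristic of Daxberger et al. (2021), reduces the required size from order $p$ to order $d$, up to logarithms (Theorem 4).

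Section 2 sets up the problem and Section 3 describes the two methods. Section 4 states the results, and Section 5 gives an example and discusses scope. All proofs are in Appendix A.

## 2 Setup

We use the linearized model, in which the full Laplace approximation is exact. Any additional regret is therefore due to the sub-network. There are $T\ge2$ rounds and $K\ge2$ arms. In round $t$ the agent sees, for each arm $a$, a pair $(b_{t,a},g_{t,a})\in\mathbb R\times\mathbb R^p$: the network output and its gradient at the linearization point. The mean reward is

$$
\mu_{t,a}=b_{t,a}+g_{t,a}^\top\theta,\qquad \theta\sim N(0,I_p).
$$

The agent plays $A_t$ and observes $\mu_{t,A_t}$ plus independent $N(0,1)$ noise.

An *instance* is a fixed array of such pairs, revealed one round at a time, with $|b_{t,a}|\le1$ and $\|g_{t,a}\|\le1$. It has *effective dimension at most* $d$, where $d\ge1$, if

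$$
\log\det\Big(I+\sum_{t,a}g_{t,a}g_{t,a}^\top\Big)\le d .
$$

Up to a logarithmic normalization, this is the notion used by Zhang et al. (2021). The Bayesian regret is

$$
\mathrm{Reg}=E\sum_{t=1}^T(\mu_t^*-\mu_{t,A_t}),\qquad \mu_t^*=\max_a\mu_{t,a}.
$$

Throughout, $L=\lceil4\log(3KT)\rceil\ge10$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Sub-network Laplace Thompson Sampling

Before round $t$ the posterior is $N(\hat\theta_t,\Omega_t^{-1})$, where $\hat\theta_t$ is the MAP estimate and

$$
\Omega_t=I+\sum_{t'<t}g_{t',A_{t'}}g_{t',A_{t'}}^\top .
$$

For a precision matrix $\Omega$ and an index set $S$, write

$$
PV(S;g)=g_S^\top\Omega_{S,S}^{-1}g_S,\qquad PV_{full}(g)=g^\top\Omega^{-1}g .
$$

In round $t$ we take $\Omega=\Omega_t$. The posterior mean and variance of arm $a$ are $m_{t,a}=b_{t,a}+g_{t,a}^\top\hat\theta_t$ and $\sigma_{t,a}^2=PV_{full}(g_{t,a})\le1$.

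A *selection rule* chooses $S_t$, with $|S_t|=k$, from the history, the current arms and its own randomness. The agent then draws

$$
Y_{t,a}=m_{t,a}+\nu\sqrt{PV(S_t;g_{t,a})}\;Z_{t,a}\tag{1}
$$

with fresh independent standard normals $Z_{t,a}$, and plays a maximizer. The constant $\nu\ge1$ inflates the standard deviation, and $\nu=1$ gives the plain method.

Raha et al. (2026) also add the noise variance to each draw. We omit that term, as Zhang et al. (2021) do. With it, even the full Laplace method has linear regret on two arms with known means $0$ and $1$.

## 3 Proposed Methods

**Randomized Greedy-Laplace Method.** The first method uses a small part of its budget for the Schur complement steps of Greedy-Laplace, without gradient screening. The rest is chosen uniformly, afresh in each round.

> **Algorithm 1: Randomized Greedy-Laplace**
>
> **Require** the precision matrix $\Omega$ and the size $k$.
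> 1. Set $J=\emptyset$ and $\Sigma=\Omega$.
> 2. Repeat $\lfloor k/L\rfloor$ times: add to $J$ the index $i$ of a largest diagonal entry of $\Sigma$, and replace $\Sigma$ by $\Sigma_{-i,-i}-\Sigma_{-i,i}\Sigma_{i,-i}/\Sigma_{ii}$.
> 3. Draw $R$ uniformly among the subsets of $J^c$ of size $k-|J|$.
>
> **Return** $S=J\cup R$.

The random step reaches parameters on which the data are silent. The greedy step handles groups of parameters that the data constrain to move together. Freezing one member of such a group freezes all of it, so uniform sampling alone would rarely retain its variance.

**Computational Complexity.** Only the diagonal and $j=\lfloor k/L\rfloor$ columns of $\Omega_t$ are needed, so selection takes $O(p(j+1)(t+j))$ operations. Forming and factoring the submatrix takes the usual $O(tk^2+k^3)$.

**Leverage-Laplace Method.** The second method leaves the class (1) by lowering the prior precision on the sub-network from $1$ to $k/p$. It still uses the full MAP estimate. Parameters are chosen by ridge leverage scores (Alaoui and Mahoney, 2015; Cohen et al., 2017).

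> **Algorithm 2: Leverage-Laplace**
>
> Draw independent uniform variables $u_1,\dots,u_p$ on $[0,1]$ once. In round $t$:
> 1. Set $H_t=\sum_{t'\le t}\sum_a g_{t',a}g_{t',a}^\top$ and $\pi_{t,i}=\min\{1,\ 4L[H_t(I+H_t)^{-1}]_{ii}+k/(4p)\}$.
> 2. Set $J_t=\{i:u_i\le\pi_{t,i}\}$. If $|J_t|\le k$, pad it with the smallest unused indices to a set $S$ of size $k$. Otherwise take $S=\{1,\dots,k\}$.
> 3. For $g=g_{t,a}$, compute $\tilde\sigma_{t,a}^2=g_S^\top\big((\Omega_t-I)_{S,S}+\tfrac kpI\big)^{-1}g_S$.
> 4. Play a maximizer of $Y_{t,a}=m_{t,a}+4\min\{1,\tilde\sigma_{t,a}\}Z_{t,a}$.

**Computational Complexity.** With $n=tK$, exact scores cost $O(pn^2+n^3)$. The purpose of this method is to show that a small sub-network suffices. We claim no speed-up for its selection step.

## 4 Theoretical Results and Guarantees

The criterion $IPV$ averages the predictive variance over inputs like those already observed. Exploration also needs variance at arms that have not been played. Our first result therefore holds at every input.

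**Theorem 1.** *Suppose $\Omega\succeq I$, $\log\det\Omega\le d$ and $dL^2\le k\le p$. The output of Algorithm 1 satisfies*

$$
E\,PV(S;g)\ \ge\ \Big(1-\frac2L\Big)\frac kp\,PV_{full}(g)\qquad\text{for every }g\in\mathbb R^p .
$$

The proof is in Appendix A.2. No rule can improve the factor $k/p$. If $\Omega=I$ and the entries of $g$ have equal magnitude, every subset retains exactly that fraction.

We now turn to the main result. Let $\mathrm{Reg}^*$ be the infimum, over all selection rules, of the largest regret of (1) on instances of effective dimension at most $d$.

**Theorem 2.** *Suppose $L^3\le d\le T$, $dL^2\le k\le p$ and $\nu\ge1$. Put*

$$
\kappa=\min\Big\{1,\frac{\nu^2k}{p}\Big\},\qquad \beta=\min\Big\{\kappa,\frac12\Big\},\qquad
\Psi=\min\bigg\{T,\ \ \nu\sqrt{dT}+T\Big(\frac{K^{1/\kappa-1}d}{T}\Big)^{\beta}\bigg\}.
$$

*Then*

$$
cL^{-4}\,\Psi\ \le\ \mathrm{Reg}^*\ \le\ CL^{5/2}\,\Psi ,
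$$

*and Algorithm 1 attains the upper bound.*

The proof is in Appendices A.3 and A.4. The term $\nu\sqrt{dT}$ is the cost of exploring too much, and the last term is the cost of exploring too little. Two cases are of particular interest. Below, $\tilde\Theta$ hides fixed powers of $L$.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\rho=k/p$.*

*(i) For the plain method, $\nu=1$,*

$$
\mathrm{Reg}^*=\begin{cases}\tilde\Theta\big(\min\{T,\ d^{\rho}(KT)^{1-\rho}\}\big),&\rho\le1/2,\\[3pt]
\tilde\Theta\big(\min\{T,\ K^{(1-\rho)/(2\rho)}\sqrt{dT}\}\big),&\rho\ge1/2.\end{cases}
$$

*(ii) With the best inflation factor, $\ \inf_{\nu\ge1}\mathrm{Reg}^*=\tilde\Theta\big(\min\{T,\sqrt{dTp/k}\}\big)$.*

If $K$ and $d$ are $T^{o(1)}$, part (i) gives regret $T^{\max\{1/2,\,1-\rho\}+o(1)}$. **Half of the parameters are then necessary and sufficient for the $\sqrt T$ rate.**

At $\rho=1/2$ the rate is $\sqrt{KdT}$. In linear models, inverse-gap weighting attains this order with no variance estimate at all (Foster and Rakhlin, 2020). Above $1/2$, dropping any fixed fraction of the parameters still costs a power of $K$. Part (ii) shows that inflation repairs a constant-factor reduction in size, but cannot recover the full Laplace rate when $p/k$ is a power of $T$.

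We next compare Algorithm 1 with the rules studied by Raha et al. (2026). Each is applied to the gradients of the arms played so far, with arbitrary tie-breaking.

**Theorem 3.** *Let $1\le k\le p-1$ and $\nu\ge1$. Each of the following rules has regret at least $cT$ on some two-armed instance of effective dimension at most $L$:*

- *Gradient-Laplace, Greedy-Laplace, and exact maximization of the in-sample $IPV$;*
- *Subnet Diagonal;*
- *any fixed subset, including Last $k$ and the last layer.*

The proof is in Appendix A.5. Our last result shows that the dependence on $p/k$ comes from the inherited prior.

**Theorem 4.** *Suppose $16Ld\le k\le p$. On every instance of effective dimension at most $d$, Algorithm 2 satisfies*

$$
\mathrm{Reg}\le C\sqrt{LkT\log(1+pT)} .
$$

*In particular, $k=\lceil16Ld\rceil$ gives $\mathrm{Reg}\le CL\sqrt{dT\log(1+pT)}$.*

The proof is in Appendix A.6. To compare Theorems 2 and 4, take $L^3\le d\le T$, $k=\lceil16dL^2\rceil$ and $p=kT$. With the inherited prior, every selection rule and every $\nu$ have worst-case regret $\tilde\Theta(T)$. With the rescaled prior, the same number of parameters gives $\tilde O(\sqrt{dT})$.

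## 5 An Example and Scope

A two-armed example explains the exponent $1-k/p$. Take $\nu=1$ and any unit gradient $g$, and let $\rho_g=\max_{|S|=k}\|g_S\|^2$. In every round offer the arms $(0,0)$ and $(-z,g)$, where $z=\sqrt{2\rho_g\log T}$.

Until the second arm is played, its sampling variance is at most $\rho_g$. It is therefore chosen with probability at most $1/(2T)$ per round. With probability at least $1/2$, independently of $\theta$, it is never chosen. Hence every selection rule has

$$
\mathrm{Reg}\ \ge\ \frac T2\,E(Z-z)^+=T^{1-\rho_g-o(1)},\qquad Z\sim N(0,1).
$$

For an evenly spread gradient, $\rho_g=k/p$. At the sizes used by Raha et al. (2026), namely $p=11{,}001$, $k=500$ and $T=16{,}000$, the bound exceeds $0.04\,T$.

Our results concern worst-case Bayesian regret with fixed gradients, independent draws across arms and a constant inflation factor. They do not conflict with good performance on a particular benchmark, and they do not cover feature learning. The logarithmic factors are not optimized.

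## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
- A. Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
- J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- D. Calandriello, L. Carratino, A. Lazaric, M. Valko and L. Rosasco. Gaussian process optimization with adaptive sketching: scalable and no regret. *COLT*, 2019.
- M. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
- E. Daxberger, E. Nalisnick, J. Allingham, J. Antorán and J. M. Hernández-Lobato. Bayesian deep learning via subnetwork inference. *ICML*, 2021.
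- L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv preprint, 2021.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- J. Lok and E. Rebrova. Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations. arXiv preprint, 2025.
- M. Phan, Y. Abbasi-Yadkori and J. Domke. Thompson sampling and approximate inference. *NeurIPS*, 2019.
- Z. Qu, P. Richtárik, M. Takáč and O. Fercoq. SDNA: stochastic dual Newton ascent for empirical risk minimization. *ICML*, 2016.
- S. Raha, K. Khare and R. K. Patra. Optimality of sub-network Laplace approximations: new results and methods. arXiv:2605.09075, 2026.
- C. Riquelme, G. Tucker and J. Snoek. Deep Bayesian bandits showdown. *ICLR*, 2018.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
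- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- P. Xu, Z. Wen, H. Zhao and Q. Gu. Neural contextual bandits with deep representation and shallow exploration. *ICLR*, 2022.
- W. Zhang, D. Zhou, L. Li and Q. Gu. Neural Thompson sampling. *ICLR*, 2021.

## A Proofs of the Theoretical Results

### A.1 Preliminaries

Completing the square gives

$$
PV(S;g)=\max_{\operatorname{supp}x\subseteq S}\ \big(2g^\top x-x^\top\Omega x\big).\tag{2}
$$

So $PV(S;g)$ increases with $S$, which is the pointwise form of Theorem 1 of Raha et al. (2026). For $\Omega\succeq I$ and $g_S\neq0$, it also gives

$$
\frac{\|g_S\|^4}{g_S^\top\Omega_{S,S}\,g_S}\le PV(S;g)\le\|g_S\|^2.\tag{3}
$$

The standard normal tail satisfies $ce^{-x^2/2}/(1+x)\le\bar\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. Since $E[Z^2e^{Z^2/4}]<3$, standard normals $\xi_1,\dots,\xi_K$ with any dependence satisfy

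$$
\sum_aE\big[\xi_a^2\mathbf 1\{\xi_a^2>L\}\big]\le3Ke^{-L/4}\le\frac1T,\qquad E\max_a\xi_a^2\le L+1.\tag{4}
$$

The regret in round $t$ is at most $2+2\max_a|g_{t,a}^\top\theta|$. Hence $\mathrm{Reg}\le C\sqrt L\,T$ for every agent.

We use the elliptical potential inequality (see Abbasi-Yadkori et al., 2011). For $\lambda>0$ and any vectors $x_t$,

$$
\sum_t\min\Big\{1,\ x_t^\top\Big(\lambda I+\sum_{t'<t}x_{t'}x_{t'}^\top\Big)^{-1}x_t\Big\}\le2\log\det\Big(I+\frac1\lambda\sum_tx_tx_t^\top\Big).\tag{5}
$$

If all gradients lie in an $r$-dimensional subspace, the effective dimension is at most $r\log(1+KT)\le rL/4$.

Finally, given everything the agent has observed or generated up to the choice of $A_t$, the law of $\theta$ is $N(\hat\theta_t,\Omega_t^{-1})$. In particular, the conditional mean of $\mu_{t,A_t}$ is $m_{t,A_t}$.

### A.2 Proof of Theorem 1

The averaging step below is the one used for random coordinate blocks by Qu et al. (2016). Lok and Rebrova (2025) combine Cholesky pivots with random blocks to solve linear systems.

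Let $j=|J|$. Let $\Sigma$ be the final Schur complement and $\delta$ its largest diagonal entry. The matrix $\Sigma^{-1}$ is a principal submatrix of $\Omega^{-1}$, so $\Sigma\succeq I$.

If the greedy steps were continued to the end, the pivots would be nonincreasing and at least $1$, with product $\det\Omega$. Thus $\delta^{j+1}\le e^d$. Since $j+1>k/L\ge dL$,

$$
\delta\le e^{1/L},\qquad \operatorname{diag}(\Sigma)\preceq\delta I\preceq\delta\Sigma .
$$

Put $h=g_{J^c}-\Omega_{J^c,J}\Omega_{J,J}^{-1}g_J$. Block inversion gives

$$
PV(J\cup R;g)=PV(J;g)+h_R^\top\Sigma_{R,R}^{-1}h_R,\qquad PV_{full}(g)=PV(J;g)+h^\top\Sigma^{-1}h .
$$

Let $D$ be the diagonal projection onto $R$. A given index lies in $R$ with probability $\eta=(k-j)/(p-j)$, and a given pair with probability $\eta_2\le\eta$. Therefore

$$
E[D\Sigma D]=\eta_2\Sigma+(\eta-\eta_2)\operatorname{diag}(\Sigma)\preceq\eta\delta\,\Sigma .
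$$

Apply (2) to $\Sigma$ with $x=D\Sigma^{-1}h/\delta$, and take expectations:

$$
E\big[h_R^\top\Sigma_{R,R}^{-1}h_R\big]\ge\Big(\frac{2\eta}\delta-\frac\eta\delta\Big)h^\top\Sigma^{-1}h .
$$

As $\eta/\delta\le1$, it follows that $E\,PV(S;g)\ge(\eta/\delta)PV_{full}(g)$. Finally, $\eta\ge(1-1/L)k/p$ and $1/\delta\ge1-1/L$. $\square$

### A.3 Proof of Theorem 2: Upper Bound

If $\kappa<1/L$, then

$$
\Psi\ge T\cdot T^{-1/L}\ge e^{-1/4}T,\tag{6}
$$

and the bound $C\sqrt L\,T$ suffices. Assume from now on that $\kappa\ge1/L$.

Fix a round, condition on the history, and drop the index $t$. Write

$$
\mu_a=m_a+\sigma_a\xi_a,\qquad Y_a=m_a+\sigma_a\sqrt{v_a}\,Z_a,\qquad v_a=\nu^2PV(S;g_a)/\sigma_a^2,
$$

with $v_a=\nu^2$ if $\sigma_a=0$. Each $\xi_a$ is standard normal, and $S$, $(Z_a)$ and $(\xi_a)$ are independent. By (2) and Theorem 1,

$$
0\le v_a\le\nu^2,\qquad Ev_a\ge\kappa(1-2/L).\tag{7}
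$$

Define

$$
M=\max_am_a,\qquad \iota=E\sigma_A^2+\frac1T,\qquad w=\nu\sqrt{L\iota},\qquad u=2L^{3/2}w .
$$

We bound the regret of the round in terms of $\iota$.

**Step 1: the cost of the perturbations.** Let $Z_*=\max_a|Z_a|$. By (4), $E[(\nu\sigma_AZ_*)^2]\le w^2$. The overshoot $W=(\max_aY_a-M)^+$ is at most $\nu\sigma_AZ_*$, and so is $Y_A-m_A$. Also $EY_A=E\max_aY_a\ge M$. Hence

$$
EW^2\le w^2,\qquad M-Em_A\le E[Y_A-m_A]\le w.\tag{8}
$$

**Step 2: arms that could be much better.** Let $a^*$ maximize $\mu_a$, with a fixed tie-breaking rule. Put

$$
P_a=P\big(a^*=a,\ \mu_a>M+u,\ \xi_a\le\sqrt L\big),\qquad\text{so that}\quad \sum_aP_a\le1 .
$$

Since $\mu_a-M-u\le\sigma_a\xi_a$, inequality (4) gives

$$
E\mu^*-M\le u+\sqrt L\sum_a\sigma_aP_a+\frac1T.\tag{9}
$$

Only arms with $P_a>0$ matter. For these, $\sigma_a>0$ and

$$
z_a:=\frac{M+u-m_a}{\sigma_a}\in(0,\sqrt L),\qquad P_a\le e^{-z_a^2/2}.
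$$

Call such an arm *heavy* if $E[v_a\mathbf 1\{v_a>L\}]>L^{-2}$, and *light* otherwise.

**Step 3: heavy arms have small variance.** We have $M-m_a\le\sigma_a\sqrt L$. On the event $\{v_a>L\}$, therefore, $W\ge\sigma_a\sqrt{v_a}(Z_a-1)^+$. Since $E[((Z_a-1)^+)^2]>1/16$, inequality (8) gives $\sigma_a\le4Lw$ for every heavy arm. Thus

$$
\sum_{a\text{ heavy}}\sigma_aP_a\le4Lw.\tag{10}
$$

**Step 4: light arms are played often enough.** Put $\kappa'=\kappa(1-4/L)\ge1/(2L)$. For a light arm, (7) and $\kappa\ge1/L$ give

$$
\kappa'+L^{-2}\le E[v_a\mathbf 1\{v_a\le L\}]\le\kappa'+L\,P(v_a\ge\kappa').
$$

So $P(v_a\ge\kappa')\ge L^{-3}$.

Call $S$ *good* if $P(W>u\mid S)\le1/2$. By (8), $P(W>u)\le1/(4L^3)$, so $S$ fails to be good with probability at most $1/(2L^3)$. Thus, with probability at least $1/(2L^3)$, the set $S$ is good and $v_a\ge\kappa'$.

Given such an $S$, the draws are independent. Arm $a$ exceeds $M+u$ with probability at least $\bar\Phi(z_a/\sqrt{\kappa'})$. With probability at least $1/2$, no other arm does. Hence

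$$
P(A=a)\ge\frac{\bar\Phi(z_a/\sqrt{\kappa'})}{4L^3}.
$$

Now $z_a/\sqrt{\kappa'}\le\sqrt2L$. Also $1/\kappa'\le(1+8/L)/\kappa$, so $z_a^2/(2\kappa')\le(z_a^2/2+4)/\kappa$. It follows that $P(A=a)\ge cL^{-4}e^{-4/\kappa}P_a^{1/\kappa}$. Multiplying by $\sigma_a^2$ and summing,

$$
\Xi:=\sum_{a\text{ light}}\sigma_a^2P_a^{1/\kappa}\le CL^4e^{4/\kappa}\iota .
$$

If $\kappa\le1/2$, then $\sigma_a\le\sigma_a^{2\kappa}$, and concavity gives

$$
\sum_{a\text{ light}}\sigma_aP_a\le\sum_{a\text{ light}}\big(\sigma_a^2P_a^{1/\kappa}\big)^\kappa\le K^{1-\kappa}\,\Xi^\kappa .
$$

If $\kappa>1/2$, then Cauchy–Schwarz and $\sum_aP_a\le1$ give

$$
\sum_{a\text{ light}}\sigma_aP_a\le\Big(\Xi\sum_aP_a^{2-1/\kappa}\Big)^{1/2}\le\big(K^{1/\kappa-1}\,\Xi\big)^{1/2}.
$$

Since $\beta\le1/2$ and $\beta/\kappa\le1$, both cases yield

$$
\sum_{a\text{ light}}\sigma_aP_a\le CL^2\big(K^{1/\kappa-1}\iota\big)^\beta.\tag{11}
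$$

**Step 5: summation.** Combine (8)–(11) with $1/T\le w$. The conditional regret of round $t$ is at most

$$
CL^{5/2}\Big(\nu\sqrt{\iota_t}+\big(K^{1/\kappa-1}\iota_t\big)^\beta\Big).
$$

This is increasing and concave in $\iota_t$. By (5), $\sum_tE\iota_t\le2d+1\le3d$. Jensen's inequality, together with $\mathrm{Reg}\le C\sqrt L\,T$, gives $\mathrm{Reg}\le CL^{5/2}\Psi$. $\square$

### A.4 Proof of Theorem 2: Lower Bound

Fix a selection rule. Put $\rho=k/p$ and $r=\lfloor d/L\rfloor$, so that $L^2\le r\le\min\{T,k\}$ and $r\ge d/(2L)$.

We construct two random instances, independent of $\theta$, whose gradients span at most $r$ dimensions. Every realization has effective dimension at most $d$, and some realization has regret at least the average.

**Lemma 1 (too little exploration).** *Let $\kappa$ be any number in $[1/L,1]$ with $\kappa\ge\nu^2\rho$, and let $\beta=\min\{\kappa,1/2\}$. On some instance,*

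$$
\mathrm{Reg}\ge cL^{-4}\,T\min\big\{1,\ K^{1/\kappa-1}d/T\big\}^\beta .
$$

*Proof.* Split the coordinates into blocks $B_1,\dots,B_r$ with $\omega_i:=|B_i|/p\le2/r$. Let $\Gamma$ be the $r\times p$ matrix with rows $p^{-1/2}\mathbf 1_{B_i}^\top$. Then $\|\Gamma\|^2\le2/r$. For $\varepsilon\in\{\pm1\}^r$, every entry of $\Gamma^\top\varepsilon$ equals $\pm p^{-1/2}$.

Let $z\in[1,\sqrt{\kappa L}]$ and $s\in(0,L^{-1/2}]$ be chosen later. Arm $1$ is always $(0,0)$. For $a\ge2$, take

$$
b_{t,a}=-sz,\qquad g_{t,a}=s\,\Gamma^\top\varepsilon_{t,a},
$$

with independent uniform sign vectors $\varepsilon_{t,a}$. By (3), the sampling variance of these arms is at most $\kappa s^2$, whichever subset is selected. Put $h=\min\{1,Ke^{-z^2/2}\}$.

**Step 1: profitable arms exist.** Let $y=z+L^{-1/2}$ and $q(\theta)=P_\varepsilon(\varepsilon^\top\Gamma\theta\ge y)$. For each $\varepsilon$, the variable $\varepsilon^\top\Gamma\theta$ is standard normal, so $Eq=\bar\Phi(y)$.

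For two independent sign vectors, put $\chi=\sum_i\omega_i\varepsilon_i\varepsilon_i'$. Given the signs, $(\varepsilon+\varepsilon')^\top\Gamma\theta$ has variance $2(1+\chi)$. It is therefore at least $2y$ with probability at most $e^{-y^2(1-\chi)}$. Since $\sum_i\omega_i^2\le2/r$, $y^2\le z^2+3\le L+3$ and $r\ge L^2$,

$$
Eq^2\le e^{-y^2}Ee^{y^2\chi}\le e^{-y^2+y^4/r}\le Ce^{-y^2}.
$$

By the Paley–Zygmund inequality, the event $\mathcal G=\{q(\theta)\ge\bar\Phi(y)/2\}$ has probability at least $c_1/L$. On $\mathcal G$ we have $q\ge cL^{-1/2}e^{-z^2/2}$, and so

$$
E[\mu_t^*\mid\theta]\ge sL^{-1/2}\big(1-(1-q)^{K-1}\big)\ge c_2\,sh/L.\tag{12}
$$

Here $c_1,c_2\in(0,1]$ are absolute constants.

**Step 2: the agent learns little.** Put $\delta=c_1c_2/(4L^2)$, and let $\tau$ be the first $t$ with $\|\Gamma\hat\theta_t\|^2>\delta$. The event $\{t<\tau\}$ is determined before the arms of round $t$ are drawn. On this event, $X_a=\varepsilon_{t,a}^\top\Gamma\hat\theta_t$ is conditionally sub-Gaussian with variance proxy $\delta$.

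Arm $a\ge2$ can be played only if $Y_{t,a}\ge0$, which requires $X_a+\sqrt\kappa|Z_{t,a}|\ge z$. The conditional probability of playing any such arm is therefore at most

$$
2K\exp\Big(-\frac{z^2}{2(\kappa+\delta)}\Big)\le4Ke^{-z^2/(2\kappa)},
$$

where we used $z^2\delta/\kappa^2\le L^2\delta\le1$.

The posterior means form a martingale with $\hat\theta_1=0$. Playing an arm with gradient $g$ produces an increment with conditional second moment

$$
\frac{\|\Omega_t^{-1}g\|^2}{1+g^\top\Omega_t^{-1}g}\le\|g\|^2 .
$$

Orthogonality of the increments and Markov's inequality now give

$$
P(\tau\le T)\le\frac{E\|\Gamma\hat\theta_{\tau\wedge T}\|^2}{\delta}\le\frac{8s^2TKe^{-z^2/(2\kappa)}}{r\delta}.
$$

This is at most $c_1/(2L)$ provided that, with $c_3=c_1^2c_2/64$,

$$
s^2\,TKe^{-z^2/(2\kappa)}\le c_3\,r/L^3.\tag{13}
$$

**Step 3: regret before $\tau$.** Assume (13). The signs of round $t$ are independent of $\theta$ and the past, and $\mu_t^*\ge0$. So (12) gives

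$$
E[\mathbf 1\{t<\tau\}\mu_t^*]\ge P(\mathcal G,\ \tau>T)\,c_2sh/L\ge2\delta sh .
$$

For $a\ge2$ we have $m_{t,a}=s(X_a-z)$. Hence

$$
E[\mathbf 1\{t<\tau\}\mu_{t,A_t}]=E[\mathbf 1\{t<\tau\}m_{t,A_t}]\le Ks\int_z^\infty e^{-x^2/(2\delta)}dx\le Ks\delta e^{-z^2/(2\delta)}\le\delta sh ,
$$

using $z\ge1$, $\delta\le1/L$ and $Ke^{-L/2}\le1$. Regret is nonnegative in every round, so $\mathrm{Reg}\ge T\delta sh$.

**Step 4: choice of $z$ and $s$.** Let $Q=K^{1/\kappa-1}r/T$.

- If $\kappa\le1/2$ or $Q\ge1$, take $z^2=\max\{1,\,2\kappa\log(KT/r)\}$ and $s^2=c_3/L^3$. Then $h\ge e^{-1/2}\min\{1,Q\}^\kappa$.
- If $\kappa>1/2$ and $Q<1$, take $z^2=2\log K$ and $s^2=c_3Q/L^3$. Then $h=1$.

In both cases $1\le z^2\le\kappa L$, condition (13) holds, and $sh\ge cL^{-3/2}\min\{1,Q\}^\beta$. The lemma follows from $r\ge d/(2L)$ and $\beta\le1/2$. $\square$

**Lemma 2 (too much exploration).** *If $\nu^2\rho\ge1/L$, then on some instance*

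$$
\mathrm{Reg}\ge cL^{-3/2}\min\{T,\ \nu\sqrt{dT}\}.
$$

*Proof.* A rule could reduce the variance by choosing coordinates on which the current gradient agrees with earlier ones. We first construct gradients that prevent this.

For $f_1,\dots,f_r\in\{\pm1\}^p$, put $\gamma_{ij}(S)=k^{-1}(f_i)_S^\top(f_j)_S$. We claim that the vectors can be chosen so that

$$
\sum_{i=1}^r\gamma_{ij}(S)^2\le9+4\log(1/\rho)\qquad\text{for all }j\text{ and all }|S|=k.\tag{14}
$$

Choose them uniformly at random. For fixed $j$ and $S$, the variables $\sqrt k\,\gamma_{ij}(S)$, $i\ne j$, are independent and $1$-sub-Gaussian. Thus $Ee^{k\gamma_{ij}(S)^2/4}\le\sqrt2$, and

$$
P\Big(\sum_{i\ne j}\gamma_{ij}(S)^2>x\Big)\le2^{r/2}e^{-kx/4}.
$$

There are at most $r(e/\rho)^k$ pairs $(j,S)$, and $r2^{r/2}<e^k$. A union bound with $x=8+4\log(1/\rho)$ proves the claim. Fix such vectors.

Let $s^2=\min\{1/9,\ \nu^2r/T\}$. In round $t$, arm $1$ has gradient $g=sf_j/\sqrt p$, where $j\equiv t\pmod r$. Its offset $b_t$ is uniform on $[-3s,3s]$, independently across rounds. All other arms are $(0,0)$.

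For every $S$ of size $k$, we have $\|g_S\|^2=\rho s^2$. Each $f_i$ occurs at most $2T/r$ times, so (14) gives

$$
g_S^\top(\Omega_t)_{S,S}\,g_S\le\rho s^2(1+\rho s^2N),\qquad N=\min\Big\{T,\ \frac{2T}r\big(9+4\log(1/\rho)\big)\Big\}.
$$

If $\rho<1/T$, then $\rho s^2N\le1$. Otherwise $9+4\log(1/\rho)\le2L$, and $\rho s^2N\le4L\nu^2\rho$. In either case $1+\rho s^2N\le6L\nu^2\rho$. By (3),

$$
\nu^2PV(S;g)\ge\frac{s^2}{6L}=:\zeta^2 .
$$

Write $m=b_t+g^\top\hat\theta_t$. The draw $Y_{t,1}$ has the opposite sign to $m$ with probability at least $\bar\Phi(|m|/\zeta)$. In that case the arm played has posterior mean $|m|$ below the largest one. The conditional mean of $\mu_t^*$ is at least the largest posterior mean. So the regret of the round is at least $E\big[|m|\,\bar\Phi(|m|/\zeta)\big]$.

By Jensen's inequality, $E(g^\top\hat\theta_t)^2\le s^2$, so $|g^\top\hat\theta_t|\le2s$ with probability at least $3/4$. The offset $b_t$ is independent of $\hat\theta_t$, and $\zeta\le s$. Hence

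$$
P(\zeta/2\le|m|\le\zeta)\ge\frac34\cdot\frac{\zeta}{6s}.
$$

Each round thus contributes at least $c\zeta^2/s\ge cs/L$. Summing over rounds and using $r\ge d/(2L)$ proves the lemma. $\square$

**Completion of the proof.** There are three cases.

- If $\nu^2\rho<1/L$, Lemma 1 with $\kappa=1/L$ gives regret at least $cL^{-4}T^{1-1/L}\ge cL^{-4}\Psi$.
- If $1/L\le\nu^2\rho\le1$, apply Lemma 2, and Lemma 1 with $\kappa=\nu^2\rho$. The larger of the two bounds is at least $cL^{-4}\Psi$.
- If $\nu^2\rho>1$, then $\Psi\le2\min\{T,\nu\sqrt{dT}\}$, and Lemma 2 suffices. $\square$

**Proof of Corollary 1.** For $\nu=1$ we have $\kappa=\rho$. Since $d\le T$, the last term in $\Psi$ is at least $\sqrt{dT}$, which gives (i).

For the upper bound in (ii), take $\nu=\sqrt{p/k}$. For the lower bound, either $\kappa<1/L$ and (6) applies, or $\nu\ge\sqrt{p/(kL)}$. $\square$

### A.5 Proof of Theorem 3

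In round 1, let both arms equal $(0,h)$. In later rounds, offer $(0,0)$ and $(-1,e_j)$. Until the latter arm is played, the precision remains $I+hh^\top$ and the MAP estimate remains $\hat\theta_2$. We choose $h$ and $j$ so that the rule omits coordinate $j$ throughout this period.

For the first three rules, take $j=p$ and $h=(1,\dots,1,0)/\sqrt{p-1}$.

- Coordinate $p$ has strictly the smallest average squared gradient, so Gradient-Laplace omits it.
- The candidate pool of Greedy-Laplace contains at least $k$ other coordinates. Their Schur complement diagonals always exceed $1$, while that of coordinate $p$ equals $1$. So Greedy-Laplace omits it.
- The in-sample $IPV$ is proportional to $\|h_S\|^2/(1+\|h_S\|^2)$, so every maximizer omits it.

For Subnet Diagonal, take $h=e_j$. Coordinate $j$ then has strictly the largest diagonal entry and is omitted. For a fixed subset, take $h=0$ and any $j$ outside it.

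In each case the two draws are $0$ and $(\hat\theta_2)_j-1$. On the event $\{(\hat\theta_2)_j<1\}$, the arm $(-1,e_j)$ is never played. Therefore

$$
\mathrm{Reg}\ge(T-1)\,E\big[(\theta_j-1)^+\mathbf 1\{(\hat\theta_2)_j<1\}\big].
$$

Either $(\hat\theta_2)_j=0$, or $(\hat\theta_2)_j=(\theta_j+Z)/2$ for an independent standard normal $Z$. In both cases the expectation is a positive absolute constant. The gradients span at most two dimensions, so the effective dimension is at most $L$. $\square$

### A.6 Proof of Theorem 4

We use two standard results.

- *Matrix Chernoff bound* (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $n\times n$ matrices have norm at most $B$ and their sum has mean $I$. Then the sum has smallest eigenvalue at most $1/2$ with probability at most $ne^{-1/(8B)}$.
- *Sudakov–Fernique inequality* (Adler and Taylor, 2007, Theorem 2.2.3). Suppose Gaussian vectors $X,Y$ have equal means and $\operatorname{Var}(X_a-X_{a'})\le\operatorname{Var}(Y_a-Y_{a'})$ for all $a,a'$. Then $E\max_aX_a\le E\max_aY_a$.

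**Step 1: few parameters are ever used.** The matrix $H_t(I+H_t)^{-1}=I-(I+H_t)^{-1}$ increases with $t$, so the sets $J_t$ are nested. Every selected set lies in the union $U$ of $\{1,\dots,k\}$ and the last $J_t$ of size at most $k$, if there is one. Thus $|U|\le2k$.

By (2), replacing $S$ by $U$ can only increase $\tilde\sigma_{t,a}$. Applying (5) pathwise on $U$, with $\lambda=k/p$, gives

$$
\sum_t\min\{1,\tilde\sigma_{t,A_t}^2\}\le4k\log(1+pT).\tag{15}
$$

Moreover, $\operatorname{tr}\big(H_t(I+H_t)^{-1}\big)\le\log\det(I+H_t)\le d$, so $\sum_i\pi_{t,i}\le4Ld+k/4\le k/2$. Hence

$$
P(|J_t|>k)\le2^{-k}E\,2^{|J_t|}\le2^{-k}e^{k/2}\le1/T .
$$

**Step 2: a spectral inequality.** Fix $t$. Let $G$ be the matrix whose rows are all $tK$ gradients seen so far, so that $H_t=G^\top G$. This matrix is not random. Let $D$ be diagonal with $D_{ii}=\mathbf 1\{i\in J_t\}/\pi_{t,i}$. Then $ED=I$ and $D_{ii}\le4p/k$.

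The $i$th column $\phi_i$ of $G$ satisfies $\phi_i^\top(I+GG^\top)^{-1}\phi_i=[H_t(I+H_t)^{-1}]_{ii}$. Conjugate the sum $I+\sum_iD_{ii}\phi_i\phi_i^\top$ by $(I+GG^\top)^{-1/2}$. Each term with $\pi_{t,i}<1$ then has norm at most $1/(4L)$. The other terms are deterministic and can be split into pieces of at most that norm. By the matrix Chernoff bound,

$$
I+GDG^\top\succeq\tfrac12(I+GG^\top)\tag{16}
$$

except with probability $KTe^{-L/2}\le1/T$.

Let $\mathcal E_t$ be the event that (16) holds and $|J_t|\le k$. It depends only on $u_1,\dots,u_p$, and $P(\mathcal E_t^c)\le2/T$.

**Step 3: the variance deficit is summable.** Fix an arm of round $t$ with gradient $g$. Put

$$
x=(I+H_t)^{-1}g,\qquad y=Gx,\qquad \ell_{t,a}=g^\top(I+H_t)^{-1}g .
$$

Then $g=x+G^\top y$ and $\|x\|^2+\|y\|^2=\ell_{t,a}$. Concavity of $\log\det$ gives

$$
\sum_{t,a}\ell_{t,a}=\sum_t\operatorname{tr}\big((I+H_t)^{-1}(H_t-H_{t-1})\big)\le\log\det(I+H_T)\le d.\tag{17}
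$$

Let $\alpha$ range over vectors supported on the rows of $G$ played before round $t$. Solving two ridge regressions gives

$$
\sigma_{t,a}^2=\min_\alpha\big\{\|g-G^\top\alpha\|^2+\|\alpha\|^2\big\},\qquad
\tilde\sigma_{t,a}^2=\min_\alpha\Big\{\frac pk\|(g-G^\top\alpha)_S\|^2+\|\alpha\|^2\Big\}.
$$

Let $\alpha$ attain the second minimum, and put $\eta=y-\alpha$. Then $g-G^\top\alpha=G^\top\eta+x$ and $-\alpha=\eta-y$. Write $\|(\cdot,\cdot)\|$ for the norm of a concatenation. On $\mathcal E_t$ we have $J_t\subseteq S$, and

$$
\begin{aligned}
\sigma_{t,a}&\le\|(G^\top\eta,\eta)\|+\sqrt{\ell_{t,a}}\\
&\le\sqrt2\,\|(D^{1/2}G^\top\eta,\eta)\|+\sqrt{\ell_{t,a}}\\
&\le\sqrt2\,\|(D^{1/2}(g-G^\top\alpha),\alpha)\|+\Delta_{t,a}\\
&\le2\sqrt2\,\tilde\sigma_{t,a}+\Delta_{t,a},
\end{aligned}
$$

where $\Delta_{t,a}=\sqrt2\,\|(D^{1/2}x,y)\|+\sqrt{\ell_{t,a}}$. The second line uses (16), and the last uses $D_{ii}\le4p/k$. Since $x$ and $y$ are not random and $ED=I$, we have $E\Delta_{t,a}^2\le6\ell_{t,a}$.

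**Step 4: regret.** Condition on $u_1,\dots,u_p$ and the history, and suppose that $\mathcal E_t$ holds. Write $\mu_{t,a}=m_{t,a}+\sigma_{t,a}\xi_a$, and set

$$
\bar\sigma_a=\min\big\{\sigma_{t,a},\ 2\sqrt2\min\{1,\tilde\sigma_{t,a}\}\big\}.
$$

By Step 3 and $\sigma_{t,a}\le1$, we have $0\le\sigma_{t,a}-\bar\sigma_a\le\Delta_{t,a}$. For $a\ne a'$,

$$
\operatorname{Var}(\bar\sigma_a\xi_a-\bar\sigma_{a'}\xi_{a'})\le2\bar\sigma_a^2+2\bar\sigma_{a'}^2\le\operatorname{Var}(Y_{t,a}-Y_{t,a'}).
$$

The Sudakov–Fernique inequality and (4) therefore give

$$
E\mu_t^*\le E\max_aY_{t,a}+\sqrt{L+1}\,\max_a\Delta_{t,a}.
$$

Also,

$$
E\max_aY_{t,a}-E\mu_{t,A_t}=4E\big[\min\{1,\tilde\sigma_{t,A_t}\}Z_{t,A_t}\big].
$$

The event $\mathcal E_t^c$ is independent of $\theta$, so it contributes at most $C\sqrt L/T$ to the regret. Removing the conditioning and applying Cauchy–Schwarz and (4), the regret of round $t$ is at most

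$$
C\sqrt L\,\bigg(\Big(E\min\{1,\tilde\sigma_{t,A_t}^2\}\Big)^{1/2}+\Big(\sum_a\ell_{t,a}\Big)^{1/2}+\frac1T\bigg).
$$

Sum over $t$ and apply Cauchy–Schwarz once more. By (15), (17) and $d\le k$, the total is at most $C\sqrt{LkT\log(1+pT)}$. $\square$
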